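# The Quantifier Cost of Infinitely Many Examples in Unrealizability Logic

Claude

*Autonomous unpublished manuscript*

## Abstract

Unrealizability logic proves that a synthesis problem has no solution by induction over a grammar. Its assertions may describe infinitely many examples at once, and its completeness proof uses induction hypotheses with an ∃∀ quantifier prefix. We show that this prefix cannot be improved, even for loop-free programs and even if hypotheses may use arbitrary predicates on the integers.

Our main result is a gap theorem. Suppose that an expression grammar is closed under subtraction and that each input has finitely many correct outputs. Then ∀∃ hypotheses can prove unrealizability exactly when finitely many examples already suffice. For instance, they cannot prove that division by 3 is impossible with subtraction and halving. Without closure under subtraction, no arithmetical criterion exists: for one fixed grammar of conditional linear arithmetic, the existence of a ∀∃ proof is Π¹₁-hard.

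## 1 Introduction

A synthesis problem is *unrealizable* when no program in its search space meets its specification. Tools usually establish this by finding finitely many inputs that no program handles correctly [4, 5]. For some problems, no such inputs exist.

**Example 1.1.** The problem $sy_{\mathsf{div}}$ asks for an expression that computes $\lfloor x/3\rfloor$ for all $x\in\mathbb N$, from the grammar

$$E\to 1\mid x\mid E-E\mid E/2.$$

For each word size there is a solution, which multiplies by a constant and then shifts. No expression works for all word sizes.

The *unrealizability logic* of Kim, D'Antoni, and Reps [1] handles such problems through infinite *vector-states*, which run a program on all examples together. The creative part of a proof is to supply induction hypotheses about the nonterminals. In the infinite-example proof of [1], the hypothesis says that only finitely many examples are correct. Nagy et al. [2] use $\exists n.\forall i.\ x[i]<n$ for the same problem. Both are ∃∀ formulas, as are the hypotheses in the completeness proof of [1].

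A simpler shape would help automation, because invariant generators for arrays typically search for universal formulas [14]. One might hope that universal formulas, their Boolean combinations, or at least ∀∃ formulas would suffice over a rich enough background theory. We show that no background theory is rich enough, for the following reason.

> If a set of expressions is closed under subtraction, then a proof with ∀∃ hypotheses cannot tell its members from their pointwise limits.

*Contributions.* We restrict only the postconditions of induction hypotheses. All other assertions are arbitrary, and all true implications are available.

- For expression grammars closed under subtraction, ∀∃ hypotheses prove no more unrealizability than universal ones. If each input has finitely many correct outputs, they prove no more than finitely many examples do (Theorem 4.1).
- The problem $sy_{\mathsf{div}}$ has no ∀∃ proof, in the logic of [1] or in that of [2] (Corollary 4.2). For the logic of [1], the obstruction extends to loop-free imperative grammars (Theorem 4.3).
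- For a fixed grammar that is not closed under subtraction, with Presburger-definable input sets, ∀∃ provability in the logic of [1] is Π¹₁-hard (Theorem 4.7).

§2 explains the idea, and §3 fixes the logic. §4 states the results, §5 covers related work, and §6 concludes. Appendix A contains the proofs.

## 2 A Motivating Example

We first verify the claims of Example 1.1. Inputs are indexed so that $x[i]=i$, and the array $e_t$ holds the values of an expression.

**Finitely many examples fail.** For odd $k$, let $m=(2^k+1)/3$. The grammar can build $mx$ by subtraction and halve it $k$ times. For $0\le x<2^k$, the result is
$$\left\lfloor \frac{mx}{2^k}\right\rfloor=\left\lfloor \frac x3+\frac{x}{3\cdot 2^k}\right\rfloor=\left\lfloor \frac x3\right\rfloor.$$

**An ∃∀ hypothesis succeeds.** Consider
$$\exists p,a.\ \ p>0\ \wedge\ 3\nmid p\ \wedge\ \forall i.\ e_t[i+p]=e_t[i]+a.\tag{1}$$
The expressions $1$ and $x$ have witnesses $(1,0)$ and $(1,1)$. Subtraction turns $(p,a)$ and $(p',a')$ into $(pp',ap'-a'p)$. Halving turns $(p,a)$ into $(2p,a)$. The target violates (1), because comparing indices $0$ and $3p$ would give $p=3a$.

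**A single ∀∃ hypothesis fails.** Let $K\subseteq\mathbb Z^{\mathbb N}$ be the closure, in the product topology, of the vectors generated by $E$. It is a group, and it contains the target $g$. A valid ∀∃ hypothesis defines a countable intersection $C$ of dense open subsets of $K$. By the Baire category theorem, $C$ meets $g+C$. So $g$ is a difference of two members of $C$, and an inductive $C$ contains $g$.

This is the classical argument of Pettis [7]. It does not yet give a lower bound for the logic, because proofs need not have such a simple form.

### 2.1 Challenge 1: Unrolling and Splitting

A proof may unroll the grammar, split it into cases, and give one nonterminal many hypotheses. None of these needs to be closed under subtraction, and the assertions between them are unrestricted. We therefore *pad* expressions by subtracting zero more times than the proof is tall. The proof can then describe a padded expression only through a hypothesis.

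### 2.2 Challenge 2: Auxiliary Arrays

A hypothesis may mention an auxiliary array $z$ and assert $e_t\ne z$. No one choice of "generic" vectors satisfies all instances of such a hypothesis. We therefore separate two choices. We first fix an ordinary expression, which determines a route through the case splits. We then choose generic values separately for each pre-state.

## 3 Proofs with Restricted Hypotheses

### 3.1 Preliminary Definitions

We use the programs of [1]: integer and Boolean expressions, assignments, sequences, conditionals, and loops. Division rounds down, and division by zero returns $0$. Search spaces are regular tree grammars. A right-hand side may contain nested operators, but may not be a bare nonterminal.

A *vector-state* maps each variable to an array indexed by $\mathbb N$, and a program runs on each index separately. Expressions store their results in the reserved variables $e_t$ (integers) and $b_t$ (Booleans). An *assertion* is any set of vector-states that depends on finitely many variables. The triple $\{P\}\,T\,\{Q\}$ is *valid* if every program in the set $T$ maps $P$ into $Q$. The set $\mathit{vars}(T)$ consists of $e_t$, $b_t$, and the variables occurring in $T$.

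An *expression problem* $(G,I,\psi)$ asks for an integer expression $t\in L(G)$ such that $\psi(r,t(r))$ holds for every state $r$ in the nonempty input set $I$. A *proof of unrealizability* derives
$$\{P\}\ \mathit{Start}\ \{\exists i.\ \neg\psi(v[i],e_t[i])\},$$
where $v$ lists the input variables. The prover may choose any nonempty $P$ whose vector-states have all their entries in $I$.

A nonterminal $E$ is *closed under subtraction* if $L(E)$ is nonempty and contains $t_1-t_2$ whenever it contains $t_1$ and $t_2$. A *limit* of $L(E)$ on a set of states is a function that agrees, on each finite subset, with some member of $L(E)$.

### 3.2 The Rules

Following [2], we call the logic of [1] S-UL. Its *structural rules* are as follows.

- Weaken strengthens the precondition, weakens the postcondition, or shrinks the set of programs.
- Conj conjoins two postconditions, and GrmDisj unites two sets of programs.
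- Inv gives $\{P\}\,T\,\{P\}$ when $P$ mentions nothing in $\mathit{vars}(T)$.
- Sub1 substitutes variables $y$ for $z$ in both assertions, when $y$ and $z$ avoid $\mathit{vars}(T)$. Sub2 substitutes in the precondition only, when $z$ avoids $\mathit{vars}(T)$ and the postcondition.
- HP proves a *hypothesis* $\{P\}\,N\,\{Q\}$ by proving it for each right-hand side of $N$. Within those subproofs, ApplyHP may assume the hypothesis.

An *operator rule* derives a triple about $\mathit{op}(T_1,\dots,T_k)$ from triples about the $T_j$. The one that matters here is Minus. Let $v$ list the program variables, $e_t$, $b_t$, and the variables of $P$. Let $v_j,v_j'$ be fresh copies of $v$. From $\{P\wedge v_j=v\}\,T_j\,\{Q_j\}$ for $j=1,2$, Minus derives $\{P\}\,T_1-T_2\,\{Q\}$, where $Q$ is
$$\exists e_t',v_1,v_2,v_1',v_2'.\ \big(P\wedge Q_1[v_1'/v]\wedge Q_2[v_2'/v]\wedge v=v_1=v_2\big)[e_t'/e_t]\ \wedge\ e_t=e'_{t_1}-e'_{t_2}.$$
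For conditional expressions, we use the three-premise analogue of this rule.

A *proof* is a finite derivation without open hypotheses in which an operator rule lies between each HP and every use of its hypothesis. This condition is implicit in [1], whose completeness proof satisfies it. Without it, Weaken could derive the premises of HP directly from the hypothesis.

The variant W-UL [2] omits Conj, Inv, Sub1, and Sub2. It differs in three further ways that concern us.

- Every hypothesis has precondition $x=z$, where $z$ records the initial values of the variables $x$.
- The structural rule Adapt turns $\{x=z\}\,N\,\{Q\}$ into $\{\forall y.\ Q[y/x][x/z]\to R[y/x]\}\,N\,\{R\}$.
- Minus has premises $\{P\}\,T_1\,\{R[e_t/x_1]\}$ and $\{R\}\,T_2\,\{Q[x_1-e_t/e_t]\}$, with $x_1$ fresh.

Proofs are in S-UL unless we say otherwise.

### 3.3 Classes of Hypotheses

A *matrix* is a formula built from array reads, Boolean connectives, bounded quantifiers, and arbitrary functions and predicates on integers. These need not be computable. A ∀∃ formula has the form $\forall\bar m.\exists\bar n.\,\theta$, with integer quantifiers and a matrix $\theta$. The classes ∀ and ∃∀ are defined likewise.

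Give vector-states the product topology, with each cell discrete. Evaluating a matrix reads finitely many cells, so a matrix defines a clopen set. Conversely, every open set is defined by saying that some finite table from a given collection agrees with the vector-state. Hence the ∀, ∀∃, and ∃∀ assertions are exactly the closed, $G_\delta$, and $F_\sigma$ assertions. (A $G_\delta$ set is a countable intersection of open sets, and an $F_\sigma$ set is the complement of one.) In particular, Boolean combinations of ∀ formulas are ∀∃.

**Definition 3.1.** A *∀∃ proof* is a proof in which every hypothesis has a ∀∃ postcondition. We define ∀ proofs and ∃∀ proofs in the same way.

We construct proofs with the following lemma.

**Lemma 3.2 (Inductive Sets).** *Let $(G,I,\psi)$ be an expression problem, and enumerate $I$. Give each nonterminal $N$ a set $C_N$ of value vectors. Suppose that these sets are closed under the productions and that every vector in $C_{\mathit{Start}}$ violates the specification. If all $C_N$ are closed, all are $G_\delta$, or all are $F_\sigma$, then the problem has a ∀, ∀∃, or ∃∀ proof of unrealizability, respectively.*

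The upper bound that we match is implicit in [1].

**Proposition 3.3.** *Every valid triple about a nonterminal of a loop-free grammar has an ∃∀ proof.*

## 4 The Gap Theorem and Other Lower Bounds

**Theorem 4.1 (Gap).** *Consider an expression problem $(G,I,\psi)$ whose start nonterminal is closed under subtraction. The following are equivalent.*

1. *It has a ∀∃ proof of unrealizability.*
2. *It has a ∀ proof of unrealizability.*
3. *No limit of $L(G)$ on $I$ meets the specification.*

*If every input has finitely many correct outputs, these are also equivalent to:*

4. *The problem is unrealizable on some finite subset of $I$.*

*Condition 3 is also necessary for a ∀∃ proof of unrealizability in W-UL.*

The calculations in §2 and Lemma 3.2 now give a separation.

**Corollary 4.2.** *The problem $sy_{\mathsf{div}}$ has an ∃∀ proof of unrealizability, based on the linear hypothesis (1). It has no ∀∃ proof of unrealizability in S-UL or in W-UL.*

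Thus ∃∀ is the least level of the quantifier-alternation hierarchy at which S-UL is complete for loop-free grammars.

The obstruction persists when expressions occur inside statements. Given $G$, form $\widehat G$ as follows. For each nonterminal $E$ closed under subtraction, and each limit $g$ of $L(E)$ on the set of all states, add a primitive expression that computes $g$ and a production $E\to g$.

**Theorem 4.3 (Limits Are Invisible).** *Let $N$ be a nonterminal of a loop-free grammar $G$. If $\{P\}\,N\,\{Q\}$ has a ∀∃ proof in S-UL, then it remains valid in $\widehat G$.*

For example, let $E$ generate all conditional linear expressions over variables $V$. Every finite lookup table is such an expression, so every integer function of $V$ is a limit. Wherever $E$ occurs in a loop-free grammar, a ∀∃ proof establishes only what would remain true if $E$ ranged over *all* functions of $V$, including uncomputable ones.

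### 4.1 The Lemmas Behind the Lower Bounds

We begin with a form of soundness. An *extended program* is a loop-free program in which some integer-expression leaves are pairs $\langle u,g\rangle$. Here $u$ is an expression, and $g$ is an integer function of the variables of $u$. The pair evaluates as $g$. The *shadow* of an extended program replaces each pair by $u$. A triple $\{P\}\,T\,\{Q\}$ *holds for* $t$ if $t$ maps $P$ into $Q$ or its shadow is not in $T$.

**Lemma 4.4 (Substitution).** *If all triples in an S-UL proof hold for every pair in $t$, then they all hold for $t$. In particular, they hold for ordinary loop-free programs. All triples in a W-UL proof hold for ordinary expressions.*

For the next two lemmas, fix the following data:

- a ∀∃ proof of height $n$ in either logic, where leaves have height $1$;
- a finite set $V$ of program variables and a nonempty set $\Omega$ of states over $V$;
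- an expression $\mathit{nil}$ whose variables are exactly $V$ and whose value is always $0$;
- a nonempty complete metric space $K$.

Define padding by $t^{(0)}=t$ and $t^{(k+1)}=t^{(k)}-\mathit{nil}$.

A *presentation* $(\varphi,D,t)$ consists of a continuous map $\varphi:K\to\mathbb Z^\Omega$, a dense set $D\subseteq K$, and, for each $\kappa\in D$, an expression $t(\kappa)$ over $V$ that computes $\varphi(\kappa)$ on $\Omega$.

A *probe* $\sigma$ is a continuous family $(\sigma_\kappa)_{\kappa\in K}$ of vector-states. Its restriction to $V$ must be independent of $\kappa$ and have all its entries in $\Omega$. In S-UL we use only constant probes.

For $f\in\mathbb Z^\Omega$, let $\sigma_\kappa\langle f\rangle$ be the result of evaluating $f$ at every index and storing the values in $e_t$. For a proof node $\nu$ with triple $\{P\}\,T\,\{Q\}$, put
$$\mathrm{Good}(\nu,\varphi,\sigma)=\{\kappa\in K:\ \sigma_\kappa\in P\Rightarrow\sigma_\kappa\langle\varphi(\kappa)\rangle\in Q\}.$$

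The next lemma addresses Challenge 1. Although $Q$ is arbitrary, a $G_\delta$ set lies between the padded expressions and the values that $Q$ accepts.

**Lemma 4.5 (Interpolation).** *Let $(\varphi,D,t)$ be a presentation and $\sigma$ a probe. Let $\nu$ have program set $T$ and a subproof of height at most $k$. There is a $G_\delta$ set $R\subseteq K$ with*
$$\{\kappa\in D:\ t(\kappa)^{(k)}\in T\}\ \subseteq\ R\ \subseteq\ \mathrm{Good}(\nu,\varphi,\sigma).$$

The last lemma addresses Challenge 2, because the expression $u$ does not depend on the probe.

**Lemma 4.6 (Generic Difference).** *Let $(\varphi_j,D_j,t_j)$ be presentations for $j=1,2$. There are $\kappa_j\in D_j$ for which $u=t_1(\kappa_1)^{(n)}-t_2(\kappa_2)^{(n)}$ has the following property. For every node $\nu$ whose program set contains $u$, and every probe $\sigma$, the set $\mathrm{Good}(\nu,\varphi_1-\varphi_2,\sigma)$ is nonempty.*

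For Theorems 4.1 and 4.3, we choose presentations whose difference is constantly a given limit.

### 4.2 Hardness of ∀∃ Provability in General

Theorem 4.1 reduces a question about proofs to a question about finite sets of examples. Without closure under subtraction, this is impossible.

**Theorem 4.7.** *There are a fixed grammar $G$ of conditional linear expressions, a fixed linear specification $\psi$, and a computable sequence of Presburger-definable input sets $I_e$ with the following properties.*

1. *Every problem $(G,I_e,\psi)$ is unrealizable, but is realizable on each finite subset of $I_e$.*
2. *The set of $e$ for which it has a ∀∃ proof of unrealizability is Π¹₁-complete.*

Thus ∀∃ hypotheses sometimes do go beyond finitely many examples, and no arithmetical condition describes when. By comparison, unrealizability for conditional linear grammars with Presburger inputs and specifications is in Π⁰₁, since each candidate program can be checked.

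## 5 Related and Future Work

*Unrealizability.* Hu et al. showed that finitely many examples can be insufficient [4], and that conditional linear problems on finitely many examples are decidable [5]. Infinite vector-states come from [1], and Nagy et al. [2] automate proofs over them when hypotheses are supplied. We know of no earlier lower bound on the quantifiers in these hypotheses.

*Lower Bounds for Sets of Programs.* The closest result is that of Kim et al. [3], who show that compositional reasoning about sets of loops must track unboundedly many executions. That bound concerns the width of vector-states. Ours grants infinite width, uses no loops, and concerns what must be said about the vectors. Kim [6] shows that synthesis with loops is Σ⁰₃-complete. A computability bound of that kind does not constrain hypotheses that use arbitrary predicates.

*Invariant Inference.* The existence of an invariant is undecidable for several fixed assertion languages [11, 12, 13]. Theorem 4.7 fixes only the quantifier prefix. Its reduction starts from the known Π¹₁-completeness of termination under countable nondeterminism (see [15, 16]).

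*Topology and Clones.* The category argument in §2 is classical [7; 8, §9]. Landweber [9] used Borel classes to separate acceptance conditions for automata. In clone theory, finitary relations determine the pointwise closure of a clone, while Rosenberg showed that infinitary relations determine the clone itself (see [10]). What we add is the transfer of the category argument to arbitrary derivations, and the resulting bounds on provability.

*Open Questions.* Our bounds concern the rules of §3.2. We make no claim about extensions that can turn an unrestricted precondition into a postcondition. We also leave open which operators besides subtraction force a gap.

## 6 Conclusion

For loop-free grammars, unrealizability logic is complete with ∃∀ hypotheses and incomplete with ∀∃ hypotheses, whatever the background theory. Consider an expression grammar closed under subtraction and a functional specification. A search for hypotheses can improve on finitely many examples there only if it goes beyond ∀∃ formulas.

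## A Proofs

We start with the upper bounds.

**Proof of Lemma 3.2.** Let $P$ be the closed assertion that the input variables hold the enumeration of $I$. For each $N$, use the hypothesis $\{P\}\,N\,\{P\wedge e_t\in C_N\}$, with $b_t$ in place of $e_t$ for Boolean $N$.

For a subterm $\rho$ of a right-hand side, let $C_\rho$ be the set of vectors obtained by replacing each occurrence of a nonterminal $M$ with a member of $C_M$. We derive $\{P\}\,\rho\,\{P\wedge e_t\in C_\rho\}$ recursively.

- At an operator, apply its rule, using Weaken on the premises and the conclusion.
- At a nonterminal whose hypothesis is available, use ApplyHP.
- At any other nonterminal $N$, use HP. Each right-hand side $\rho$ has $C_\rho\subseteq C_N$, so Weaken supplies the premises.

Each branch introduces a nonterminal's hypothesis at most once, so the construction terminates. Every right-hand side begins with an operator, so the result is a proof in the sense of §3.2. A final Weaken gives unrealizability. ∎

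**Proof of Proposition 3.3.** Lemmas 4.4 and 4.5 of [1] derive every valid triple using only hypotheses of the form
$$\{v=z\}\ N\ \{\exists t\in L(N).\ \forall i.\ v[i]=t(z[i])\}.$$
The postcondition is a countable union of closed sets. ∎

We next prove the three lemmas of §4.1.

**Proof of Lemma 4.4.** Draw an edge from each structural node to each of its premises, and from each ApplyHP leaf to the HP node that introduced its hypothesis. This *dependency graph* is acyclic. Indeed, a cycle would contain an edge from a leaf $\ell$ to an HP node $h$, followed by a path from $h$ to $\ell$. A subproof can be entered only from its parent, so this path would use every tree edge between $h$ and $\ell$. One of those edges leaves an operator node and is not in the graph.

Now use induction on $t$. If $t$ is a pair, the claim is assumed. Otherwise, use an inner induction along the dependency graph, and consider a node whose program set $T$ contains the shadow of $t$.

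At an operator node, the premises hold for the children of $t$ by the outer induction, and their program sets contain the children's shadows. The usual soundness argument for the rule then applies [1, Theorem 4.1; 2, Theorem 3.2]. The ghost copies are witnessed by the state from which the children run, and the intermediate states by the children's results. This uses only that the children terminate, act index by index, and leave fresh variables unchanged. Loop rules do not arise, because $t$ is loop-free.

At a structural node, the triples on which it depends hold for $t$ by the inner induction. Each structural rule is sound for one program at a time. For Inv, Sub1, and Sub2, this uses that $t$ reads and writes only $\mathit{vars}(T)$, which is true by the definition of a pair. ∎

The next two proofs use two facts about single rules. Let $\nu$ have program set $T$, with $V\subseteq\mathit{vars}(T)$, and let $\sigma$ be a probe.

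**Fact S.** *At Inv, $\mathrm{Good}(\nu,\varphi,\sigma)=K$. At a structural node with premises, there is a probe $\sigma'$ such that $\mathrm{Good}(\nu,\varphi,\sigma)$ contains $\mathrm{Good}(\nu',\varphi,\sigma')$ for each premise $\nu'$. The exception is Conj, where it contains the intersection of the two sets.*

For Inv, the assertion does not mention $e_t$. For Weaken, Conj, GrmDisj, and HP, take $\sigma'=\sigma$.

For Sub1 and Sub2, take $\sigma'_\kappa=\sigma_\kappa[z:=\sigma_\kappa(y)]$. This is a probe because $z$ avoids $V$, and $\sigma_\kappa\in P[y/z]$ implies $\sigma'_\kappa\in P$. Suppose that $\sigma'_\kappa\langle f\rangle\in Q$. For Sub1 we get $\sigma_\kappa\langle f\rangle\in Q[y/z]$, because $y$ and $z$ avoid $e_t$. For Sub2 we get $\sigma_\kappa\langle f\rangle\in Q$, because $Q$ does not mention $z$.

For Adapt, take $\sigma'_\kappa=\sigma_\kappa[z:=\sigma_\kappa(x)]$, and instantiate the quantified $y$ with the final values of $x$.

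**Fact M.** *At a Minus node with premises $\nu_1,\nu_2$, for all continuous $\varphi_1,\varphi_2:K\to\mathbb Z^\Omega$ there are probes $\sigma^1,\sigma^2$ with*
$$\mathrm{Good}(\nu_1,\varphi_1,\sigma^1)\cap\mathrm{Good}(\nu_2,\varphi_2,\sigma^2)\subseteq\mathrm{Good}(\nu,\varphi_1-\varphi_2,\sigma).$$

In S-UL, let both probes be $\sigma[v_1:=\sigma(v),\,v_2:=\sigma(v)]$. If $\sigma\in P$, they satisfy the preconditions of the premises. For $\kappa$ in the intersection, the postcondition of Minus has these witnesses: $e_t'=\sigma(e_t)$, $v_1=v_2=\sigma(v)$, and $v_j'$ equal to the value of $v$ in $\sigma^j\langle\varphi_j(\kappa)\rangle$.

In W-UL, take $\sigma^1=\sigma$, and obtain $\sigma^2_\kappa$ from $\sigma_\kappa\langle\varphi_1(\kappa)\rangle$ by copying $e_t$ to $x_1$. Let $\kappa$ be in the intersection, with $\sigma_\kappa\in P$. The first premise puts $\sigma^2_\kappa$ in $R$, and the second then gives $Q$ for the difference.

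**Proof of Lemma 4.5.** We use induction on the subproof, for all $k$ and $\sigma$. If the left-hand set is empty, take $R=\emptyset$. Otherwise $T$ contains an expression of the form $t'-\mathit{nil}$. Hence $V\subseteq\mathit{vars}(T)$, and the only possible operator rule at $\nu$ is Minus.

*HP or ApplyHP.* Take $R=\mathrm{Good}(\nu,\varphi,\sigma)$. It contains the left-hand set by Lemma 4.4, because padding preserves values. It is the union of
$$\{\kappa:\sigma_\kappa\notin P\}\quad\text{and}\quad\{\kappa:\sigma_\kappa\langle\varphi(\kappa)\rangle\in Q\}.$$
The second set is a continuous preimage of a $G_\delta$ set. The first is open: in S-UL the probe is constant, and in W-UL the precondition $x=z$ is closed. So $R$ is $G_\delta$.

*Inv.* Take $R=K$.

*Other structural rules.* Apply the induction hypothesis to the premises, with the probe from Fact S. For Conj, take the intersection of the resulting sets. In the other cases the program sets of the premises cover $T$, and we take the union. Finite unions and intersections of $G_\delta$ sets are $G_\delta$.

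*Minus.* Here $T=T_1-T_2$ and $\mathit{nil}\in T_2$. Moreover, $t(\kappa)^{(k)}\in T$ implies $t(\kappa)^{(k-1)}\in T_1$. Apply Fact M with $\varphi_1=\varphi$ and $\varphi_2=0$. Lemma 4.4, applied to $\mathit{nil}$, gives $\mathrm{Good}(\nu_2,0,\sigma^2)=K$. So the set $R$ obtained for $\nu_1$, $k-1$, and $\sigma^1$ also works for $\nu$. ∎

**Proof of Lemma 4.6.** Color each $\kappa\in D_j$ by the set of nodes whose program sets contain $t_j(\kappa)^{(n)}$. There are finitely many colors, and a finite union of nowhere dense sets is nowhere dense. Hence some color class $D_1'\subseteq D_1$ is dense in a nonempty open set $O_1$. Likewise, some color class $D_2'\subseteq D_2$ is dense in a nonempty open set $O\subseteq O_1$. Choose any $\kappa_j\in D_j'$.

Call a set *large* if it contains a dense $G_\delta$ subset of $O$. By the Baire category theorem, large sets are nonempty and closed under finite intersections. We show that $\mathrm{Good}(\nu,\varphi_1-\varphi_2,\sigma)$ is large for every probe, whenever the program set of $\nu$ contains $u$. We use induction along the dependency graph.

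If $\nu$ is an operator node, it is a Minus node, and $t_j(\kappa_j)^{(n)}\in T_j$. By the coloring, $t_j(\kappa)^{(n)}\in T_j$ for every $\kappa\in D_j'$. Take the probes $\sigma^j$ of Fact M. By Lemma 4.5, $\mathrm{Good}(\nu_j,\varphi_j,\sigma^j)$ contains a $G_\delta$ superset of $D_j'$, so it is large. Fact M gives the claim.

An ApplyHP node has the same triple as its HP node. For Inv the set is $K$. At Conj, the program sets of both premises contain $u$, and at every other structural node at least one does. Fact S completes the induction. ∎

We can now prove the lower bounds.

**Proof of Theorem 4.1.** *(1 ⇒ 3, in either logic.)* Fix a ∀∃ proof of unrealizability, and suppose that a limit $g$ meets the specification. Let $V$ be the set of variables occurring in $L(G)$, and let $\Omega$ be the set of restrictions of inputs to $V$. On any two inputs, $g$ agrees with an expression over $V$, so we may regard $g$ as a member of $\mathbb Z^\Omega$.

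By closure under subtraction, some $w\in L(G)$ mentions all of $V$. Put $\mathit{nil}=w-w$. The functions computed by $L(G)$ form a subgroup $H$ of $\mathbb Z^\Omega$. Its closure $K$ is a completely metrizable group that contains $g$. Define two presentations by
$$\varphi_1(\kappa)=\kappa,\quad D_1=H,\qquad\qquad\varphi_2(\kappa)=\kappa-g,\quad D_2=g+H,$$
choosing the expressions $t_j(\kappa)$ in $L(G)$. The set $D_2$ is dense because translation by $g$ is a homeomorphism of $K$.

The expression $u$ of Lemma 4.6 belongs to $L(G)$, and $\varphi_1-\varphi_2$ is constantly $g$. Apply the lemma at the root, with a constant probe $\sigma$ in the precondition. Then $\sigma\langle g\rangle$ satisfies the postcondition, which says that $g$ is wrong on some input. This is a contradiction.

*(3 ⇒ 2.)* Let $C_N$ be the closure of the set of value vectors of $L(N)$. Operators act index by index and are therefore continuous, so these sets are closed under the productions. The vectors in $C_{\mathit{Start}}$ are limits. Apply Lemma 3.2.

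*(2 ⇒ 1.)* Every ∀ formula is ∀∃.

*(4 ⇒ 3.)* A correct limit would yield a correct program on each finite set of inputs.

*(3 ⇒ 4.)* Suppose that for every $m$, some program is correct on the first $m$ inputs. Each input has finitely many correct outputs, so a diagonal subsequence of these programs converges on every input. Its limit meets the specification. ∎

**Proof of Theorem 4.3.** Fix the proof, and consider a new production $E\to g$. Repeat the construction above for $L(E)$, with $\Omega$ the set of all states over its variables $V$. Lemma 4.6 gives an expression $u\in L(E)$ that mentions all of $V$. Every vector-state now defines a constant probe, and $\varphi_1-\varphi_2$ is constantly $g$. So every triple in the proof holds for $\langle u,g\rangle$.

Take a program derived from $N$ in $\widehat G$, and replace each use of a new production by the corresponding pair. This preserves its behavior and gives an extended program whose shadow is derived from $N$ in $G$. By Lemma 4.4, it maps $P$ into $Q$. ∎

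It remains to prove hardness.

**Proof of Theorem 4.7.**

*The machine.* By Kleene's normal form, there are uniformly decidable trees $T_e\subseteq\mathbb N^{<\mathbb N}$ such that $\{e:T_e\text{ has no infinite branch}\}$ is Π¹₁-complete [16, Ch. 16]. Fix a counter machine that, from an initial configuration $\gamma_e$, guesses a branch one entry at a time and halts when it leaves $T_e$. It has an infinite run from $\gamma_e$ exactly when $T_e$ has an infinite branch.

Number its instructions $1,\dots,m-1$. Each has fixed source and target control states. It increments a counter, decrements a positive counter, checks that a counter is zero, or guesses a value for a counter that is zero. Thus an instruction and its resulting configuration determine the previous configuration.

*The forest.* A *vertex* is a tuple $(\gamma,k,\ell,h)\in\mathbb N^d$ consisting of a configuration, a timer, a level, and a history. The edges are
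$$(\gamma,k+1,\ell,h)\to(\gamma,k,\ell+1,mh),$$
$$(\gamma,0,\ell,h)\to(\gamma',k,\ell+1,mh+j),$$
where $k$ is arbitrary and instruction $j$ takes $\gamma$ to $\gamma'$. This relation is Presburger-definable. Every vertex has at most one predecessor, because its history modulo $m$ identifies the last step. Put $s_e=(\gamma_e,0,0,0)$. All paths from $s_e$ are finite exactly when all runs from $\gamma_e$ are finite.

*The grammar.* The input variables are $d$-tuples $p,q$ and integers $a,b,c$. Let $\mathit{nil}=w-w$, where $w$ is the sum of all the variables. The grammar is
$$
\begin{aligned}
\mathit{Start}&\to U-W\\
U&\to 0\mid (U+A)+A\mid U-\mathit{nil}\\
W&\to 0+B\mid (W+B)+B\mid W-\mathit{nil}\\
A&\to \textsf{if }p_1{==}N\wedge\dots\wedge p_d{==}N\textsf{ then }a\textsf{ else }0\\
B&\to \textsf{if }q_1{==}N\wedge\dots\wedge q_d{==}N\textsf{ then }b\textsf{ else }0\\
N&\to 0\mid N+1.
\end{aligned}
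$$

Let $\mathcal M$ be the space of functions from vertices to $\mathbb N$. Let $\mathit{Even}$ and $\mathit{Odd}$ be its finitely supported members with even and odd total, respectively. For $X\in\mathcal M$, define functions of the input by $\alpha(X)=a\,X(p)$ and $\beta(X)=b\,X(q)$. Then $U$ computes exactly $\alpha(\mathit{Even})$, and $W$ computes exactly $\beta(\mathit{Odd})$.

*The inputs.* The specification requires $0\le\text{output}\le c$. The set $I_e$ consists of the tuples below. The last column shows what each requires of $\alpha(X)-\beta(Y)$.

| $(p,q,a,b,c)$ | Included when | Requirement |
|---|---|---|
| $(s,s,1,1,0)$ | $s$ is any vertex | $X(s)=Y(s)$ |
| $(s,s,1,0,1)$ | $s$ is any vertex | $X(s)\le1$ |
| $(s,s,1,0,0)$ | $s\ne s_e$ has no predecessor | $X(s)=0$ |
| $(r,s,1,1,1)$ | $r\to s$ | $0\le X(r)-Y(s)\le1$ |
| $(r,s,1,-1,1)$ | $r\ne s$ have the same level | $X(r)+Y(s)\le1$ |

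Levels decrease along predecessors. Therefore, for all $X,Y\in\mathcal M$:

> (∗) $\alpha(X)-\beta(Y)$ meets the specification exactly when $X=Y$ is the indicator of the empty set or of a finite or infinite path from $s_e$.

Since $\mathit{Even}$ and $\mathit{Odd}$ are disjoint, the problem is unrealizable. On a finite set of inputs, take $X=0$ and let $Y$ indicate one vertex that those inputs do not mention. All outputs are then $0$, which is correct. This proves part 1.

*If all runs from $\gamma_e$ are finite, there is a ∀∃ proof.* The first row of the table lets us read $X$ off $\alpha(X)$ or $\beta(X)$. So both maps are homeomorphisms onto closed sets. Let $\mathit{Unit}$ be the set of indicators of single vertices. Its union with $\{0\}$ is closed. Put
$$C_A=\alpha(\mathit{Unit}),\quad C_B=\beta(\mathit{Unit}),\quad C_U=\alpha(\mathcal M\setminus\mathit{Odd}),\quad C_W=\beta(\mathcal M\setminus\mathit{Even}).$$
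Each is a closed set minus a countable set, and hence $G_\delta$. Let $C_N$ be the closed set of constant nonnegative vectors. Let $C_{\mathit{Start}}$ be the open set of vectors that violate the specification.

Adding two members of $\mathit{Unit}$ changes neither membership in $\mathit{Even}$ nor membership in $\mathit{Odd}$. This gives closure under the productions of $U$ and $W$. Closure for $A$, $B$, and $N$ is immediate. For $\mathit{Start}$, suppose that $\alpha(X)-\beta(Y)$ meets the specification. By (∗), $X=Y$ has finite support, so $X\in\mathit{Odd}$ or $Y\in\mathit{Even}$. Hence $C_U-C_W\subseteq C_{\mathit{Start}}$, and Lemma 3.2 applies.

*If some run from $\gamma_e$ is infinite, there is no ∀∃ proof.* Fix such a run. For a finite sequence $\tau$ of natural numbers, consider the path from $s_e$ that follows the run with timer choices $\tau$ and stops when the last timer reaches zero. Let $X_\tau$ be its indicator. For empty $\tau$, the path is just $s_e$.

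If this path ends at level $\ell$, appending $k$ to $\tau$ adds $k+1$ vertices. In each of them, the timer and the level sum to $k+\ell+1$. So each vertex is added for at most one $k$, and $X_{\tau k}\to X_\tau$ as $k\to\infty$. The parity of the total of $X_{\tau k}$ alternates with $k$.

Let $K$ be the closure in $\mathcal M$ of the set of all $X_\tau$. We have shown that $K\cap\mathit{Even}$ and $K\cap\mathit{Odd}$ are both dense in $K$. They give presentations with $\varphi_1=\alpha$ and $\varphi_2=\beta$, using $\Omega=I_e$ and expressions from $L(U)$ and $L(W)$. Both languages are closed under padding, so the expression $u$ of Lemma 4.6 lies in $L(\mathit{Start})$.

Given a ∀∃ proof of unrealizability, apply that lemma at the root with a constant probe in the precondition. It yields $X\in K$ such that $\alpha(X)-\beta(X)$ violates the specification. But meeting the specification is a closed condition on $X$, and by (∗) every $X_\tau$ satisfies it. This is a contradiction.

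A ∀∃ proof therefore exists exactly when $T_e$ has no infinite branch, which proves part 2. ∎
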